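# Polynomially Robust Equilibria in Randomly Perturbed Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-criteria transportation networks in which one criterion is monotone with Lipschitz derivative and a second one is Lipschitz. We prove that after a small random perturbation of the arc costs there is, with high probability, a vector equilibrium whose radius of robustness is at least inverse polynomial. The polynomial involves the numbers of arcs and origin-destination pairs, the Lipschitz constant, the noise level and the failure probability, but not the number of paths. For bounded Lipschitz costs without monotonicity, a small correction of the arc costs creates such an equilibrium close, in arc flow, to any weighted-sum equilibrium. In the perturbed time–toll model, one can be found with polynomially many shortest path computations.

**Keywords** Multi-criteria transportation network · Strict vector equilibrium · Radius of robustness · Smoothed analysis · Isolation lemma

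**Mathematics Subject Classification (2020)** 90B10 · 90C29 · 90C31

## 1 Preliminaries

Let $G$ be a transportation network with $n$ arcs and a set $W$ of origin-destination (OD) pairs. Each $w\in W$ has a demand $d_w>0$ and a nonempty set $P_w$ of available paths. We identify a path with its arc incidence vector, so that $P_w\subseteq\{0,1\}^n$, and we choose the unit of flow so that $\sum_w d_w\le1$. A path flow $y\ge 0$ is *feasible* if $\sum_{p\in P_w}y_p=d_w$ for every $w$. Its arc flow is $z=\sum_w\sum_{p\in P_w}y_pp\in[0,1]^n$.

The arc costs of the $\ell$ criteria are continuous maps $h^1,\dots,h^\ell:[0,1]^n\to\mathbb R^n$. A path $p$ has the vector cost $c_p(y)$ with components $c^k_p(y)=\langle h^k(z),p\rangle$. We write $(G,h)$ for the network with these costs. A feasible flow is a *vector equilibrium* if no used path $p\in P_w$ is dominated, that is, no $q\in P_w$ is at least as good in every criterion and better in one.

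Minh and Phuong [16] call an equilibrium *strict* if, for some $\epsilon>0$, it remains an equilibrium whenever each $c_p$ is changed by a continuous function of Euclidean norm at most $\epsilon$. The supremum $r(y)$ of these $\epsilon$ is its *radius of robustness*. We put $r(y)=0$ for an equilibrium that is not strict. It is convenient to work with the *margin*

$$\operatorname{mar}(y)=\min\Big\{\max_k\big(c_q^k(y)-c_p^k(y)\big):\ w\in W,\ p,q\in P_w,\ q\ne p,\ y_p>0\Big\}.$$

A feasible flow with positive margin is an equilibrium, and every equilibrium satisfies

$$\tfrac12\operatorname{mar}(y)\le r(y)\le\tfrac{\sqrt\ell}{2}\operatorname{mar}(y).\tag{1}$$

Indeed, changes of norm less than $\operatorname{mar}(y)/2$ leave $q$ worse than $p$ in some criterion. Conversely, for a minimizing pair and $t>\operatorname{mar}(y)/2$, adding $t$ to all components of $c_p$ and subtracting it from those of $c_q$ makes $q$ dominate $p$.

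Vector equilibria have been studied through scalarization, variational inequalities and optimization reformulations (see [3, 15, 19]). The robustness considered in [16] asks that the flow itself survive a change of costs. It thus differs from models in which travelers add safety margins to their costs [18]. It is also specific to several criteria: when $\ell=1$, no equilibrium that uses two paths of one OD pair is strict. For $\ell\ge2$, Minh and Phuong show that every equilibrium becomes strict after an arbitrarily small change of the path costs, and they search for strict equilibria starting from a grid of path flows.

This leaves open whether robustness can be of any use in a large network. There may be exponentially many paths, whereas tolls, speed limits and measurement errors act on arcs. With so many paths, exponentially close cost vectors are unavoidable. Moreover, congestion pushes the costs of competing routes together. The following example shows that random arc costs and the usual weighted-sum method can give an exponentially small radius.

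*Example 1* One unit of demand crosses $k$ consecutive pairs of parallel arcs. Arc $a$ has costs $z_a+\xi_a^1$ and $z_a+\xi_a^2$. The variables $s_a=\xi^1_a+\xi^2_a$ and $t_a=\xi_a^1-\xi_a^2$ are all independent and uniform on $[-1,1]$. At a Wardrop equilibrium for $c^1+c^2$, the arcs $a,a'$ of the $i$th pair carry $\frac12\pm\zeta_i$, where $\zeta_i=(s_{a'}-s_a)/4$. All $2^k$ paths then have the same total cost, so the maximum in the definition of the margin equals $|\langle t,q-p\rangle|/2$.

Since $\langle t,p\rangle\in[-k,k]$, such a flow with margin at least $\epsilon$ uses paths from a set that depends only on $t$ and has at most $k/\epsilon+1$ elements. Encode these paths by vectors $\hat p\in\{\pm\frac12\}^k$. Then $\zeta$ lies in their convex hull, so $\sum_i(\zeta_i^2-\hat p_i\zeta_i)\le0$ for one of them. Given $t$ and $\hat p$, the summands are independent, have mean $\frac1{24}$ and lie in $[-\frac1{16},\frac12]$. By Hoeffding's inequality, the sum is nonpositive with probability at most $e^{-k/100}$. Hence, except with probability $(k+1)e^{-k/200}$, every Wardrop equilibrium for $c^1+c^2$ has radius less than $e^{-k/200}$.

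We shall prove that other equilibria have an inverse polynomial radius, in this example and in every network satisfying the following assumptions. They are in force throughout, except in Theorem 2.

**(H1)** We have $\ell\ge2$. The map $h^1$ is continuously differentiable and monotone, that is, $\langle h^1(z)-h^1(z'),z-z'\rangle\ge0$ for all $z,z'$. The maps $h^1$, $Dh^1$ and $h^2$ are $L$-Lipschitz, where $L\ge1$.

**(H2)** The vector $\xi=(\xi^1,\xi^2)$ is uniformly distributed on a convex body $U\subset\mathbb R^{2n}$ that has diameter at most $L$ and contains a ball of radius $\sigma\in(0,1]$.

The network $(G,h+\xi)$ is obtained by adding $\xi^k$ to $h^k$ for $k=1,2$. Further criteria can only increase the margin, so nothing more is required of them. We use the following notation and standard facts.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $B$ the closed unit ball, and $\mathbf 1$ the vector of ones.
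- $\gamma\in(0,1)$ is a failure probability, and $Q=2n|W|L/(\sigma\gamma)$.
- A continuous self-map of a Euclidean space that differs from the identity by a bounded map is onto, by Brouwer's theorem.
- A Lipschitz self-map $\Psi$ of a Euclidean space satisfies $\operatorname{vol}\Psi(E)\le\int_E|\det D\Psi|$ for measurable $E$, with equality if $\Psi$ is injective (the area formula [6]).
- If the symmetric part $Y_0$ of a real matrix $Y$ is positive definite, then $\det Y\ge\det Y_0$ (the Ostrowski–Taussky inequality [10]).

Our main result, Theorem 1, says that with probability at least $1-\gamma$ the network $(G,h+\xi)$ has an equilibrium of radius at least $Q^{-C_1}$, where $C_1$ is an absolute constant. Theorem 2 derives a correction result for costs that need not be monotone, and Theorem 3 gives an algorithm for the time–toll model. To our knowledge, no such bound independent of the number of paths was known.

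The random model is that of smoothed analysis [21]. For costs that do not depend on the flow, inverse polynomial gaps follow from the isolation lemma [17] and its relatives [2]; see also [7] for stability radii and [20] for Pareto sets. Smoothed approximate equilibria of atomic single-criterion games are treated in [8]. The isolation lemma does not apply to equilibrium costs, which depend on the noise and have ties with positive probability. Most of our work goes into replacing it.

## 2 Regularized Equilibrium

We divide the travelers into many classes that attach slightly different weights to the second criterion. Populations of this kind are classical in bicriteria assignment [1, 4, 14], and removing indifference through heterogeneity is the idea of Harsanyi's purification [9]. Here the classes serve only to select a vector equilibrium of the given network. Put

$$\kappa=\frac{\sigma\gamma}{14n^2},\qquad \tau=\frac{\kappa^2}{L},\qquad s=\frac{\kappa^3}{2n^2L^3},\qquad \theta=\frac{nL^2}{\kappa},\qquad \delta=\frac{\gamma^2}{144}.$$

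Let $N$ be the least power of $2^{64}$ with $N\ge Q^{C_0}$, where $C_0$ is a sufficiently large absolute constant, and put

$$R=N^{-4},\qquad M=|W|(7n)^{220}N^{1/8},\qquad \lambda_j=s(1+j/N)\quad(1\le j\le N).$$

The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. We use finitely many inequalities of the form $Q^C\le N^a$ with fixed $a>0$, and $C_0$ is chosen so that all of them hold.

Let $X_w=d_w\operatorname{conv}P_w$. For $b\in\mathbb R^n$ define

$$x_w(b)=\operatorname*{argmin}_{x\in X_w}\Big\{\langle b,x\rangle+\frac R2\Big|x-\frac{d_w}2\mathbf 1\Big|^2\Big\}.\tag{2}$$

This is the projection of $\frac{d_w}2\mathbf 1-b/R$ onto $X_w$. A *class* is a pair $(w,j)$ with $w\in W$ and $1\le j\le N$.

**Definition 1** A family $x=(x_{wj})$ is a *regularized equilibrium* of $(G,h+\xi)$ if $x_{wj}=x_w(b_j)$ for every class, where

$$z=\frac1N\sum_{w,j}x_{wj},\qquad u=h^1(z)+\xi^1,\qquad \eta=h^2(z)+\xi^2,\qquad b_j=u+\lambda_j\eta .$$

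Let $S_{wj}$ be the set of paths $p$ such that $d_wp$ lies in the smallest face of $X_w$ containing $x_{wj}$. We say that the class is *split* if $|S_{wj}|\ge2$. Decomposing each $x_{wj}/N$ into paths of $S_{wj}$ gives a feasible flow with arc flow $z$.

The paths of $S_{wj}$ are shortest for the arc lengths $b_j+R(x_{wj}-\frac{d_w}2\mathbf 1)$, which differ from $b_j$ by at most $R/2$ in each coordinate. Therefore

$$\langle b_j,p\rangle\le\langle b_j,q\rangle+nR/2\qquad\text{for all }p\in S_{wj},\ q\in P_w.\tag{3}$$

A given $\xi$ may admit several regularized equilibria. We therefore pass to new parameters $(\omega,\eta)\in\mathbb R^{2n}$. Put $g(z)=h^1(z)+\kappa z$ and $Z(u,\eta)=\frac1N\sum_{w,j}x_w(u+\lambda_j\eta)$, and consider the equation

$$u-g(Z(u,\eta))=\omega.\tag{4}$$

With a solution $u$ we associate $b_j=u+\lambda_j\eta$, $x_{wj}=x_w(b_j)$, $z=Z(u,\eta)$ and $v=\frac1N\sum_{w,j}\lambda_jx_{wj}$.

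**Lemma 1** *Equation (4) has a unique solution, and $u,x,z,v$ are Lipschitz functions of $(\omega,\eta)$. Their increments between any two points satisfy*

$$\kappa|\Delta z|^2+\frac RN\sum_{w,j}|\Delta x_{wj}|^2\le-\langle\Delta\omega,\Delta z\rangle-\langle\Delta\eta,\Delta v\rangle.\tag{5}$$

*The map $T(\omega,\eta)=(\omega+\kappa z,\ \eta-h^2(z))$ is onto. The regularized equilibria of $(G,h+\xi)$ are exactly the families $x(\omega,\eta)$ with $T(\omega,\eta)=\xi$.*

*Proof* A solution exists because $g\circ Z$ is bounded and continuous. The optimality conditions for (2) give $R|\Delta x_{wj}|^2\le-\langle\Delta u+\lambda_j\Delta\eta,\Delta x_{wj}\rangle$. Sum over the classes, divide by $N$, and use

$$\langle\Delta u,\Delta z\rangle=\langle\Delta\omega,\Delta z\rangle+\langle\Delta g,\Delta z\rangle\ge\langle\Delta\omega,\Delta z\rangle+\kappa|\Delta z|^2.$$

This gives (5). Since $z$ and $v$ are linear in $x$, (5) shows that $x$ is unique and Lipschitz. So are $z$, $v$ and $u=\omega+g(z)$. The map $T$ is a bounded continuous perturbation of the identity, hence onto. The last assertion follows by comparing (4) with Definition 1. $\square$

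The correspondence between $(\omega,\eta)$ and $(u,\eta)$ is bi-Lipschitz, so it preserves null sets. Projection onto a polytope is piecewise affine. Consequently, at almost every $(\omega,\eta)$ all the above maps are differentiable and

$$Dx_w(b_j)=-R^{-1}\Pi_{wj},\tag{6}$$

where $\Pi_{wj}$ is the orthogonal projector onto $\operatorname{span}\{q-p:p,q\in S_{wj}\}$. We ignore the exceptional null set.

Let $J$ be the symmetric part of $-\partial_\eta v$. Differentiating (5) gives, for every $a\in\mathbb R^n$,

$$\kappa|(\partial_\omega z)a|^2\le-\langle(\partial_\omega z)a,a\rangle,\qquad \kappa|(\partial_\eta z)a|^2+\frac RN\sum_{w,j}|(\partial_\eta x_{wj})a|^2\le\langle Ja,a\rangle.\tag{7}$$

In particular, $J$ is positive semidefinite. Put $\Omega=T^{-1}(U)$, a nonempty compact set, and $V=3\operatorname{vol}U$.

**Lemma 2** *The following estimates hold.*

(i) $\operatorname{vol}(\Omega+2\tau B)\le V$.

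(ii) $\int_{\Omega+\tau B}\operatorname{tr}J\le\int_{\Omega+\tau B}\det(I+\theta J)\le V$.

(iii) $\operatorname{vol}T(E)\le(3V\operatorname{vol}E)^{1/2}$ *for every measurable* $E\subseteq\Omega$.

*Proof* (i) Fix $(\omega_0,\eta_0)\in\Omega$ and put $z_0(\omega)=z(\omega,\eta_0)$. By (5), $z_0$ is $\kappa^{-1}$-Lipschitz. On $\Omega$ we have $|\eta-\eta_0|\le L+L\sqrt n\le2Ln$. Since $v\in[0,2s]^n$, (5) gives

$$|z(\omega,\eta)-z_0(\omega)|^2\le4Ln^2s/\kappa\le(2\kappa/L)^2\qquad\text{on }\Omega.$$

The shear $\Theta(\omega,\eta)=(\omega,\eta-h^2(z_0(\omega)))$ preserves volume. If $(\omega',\eta')$ is within $2\tau$ of $(\omega,\eta)\in\Omega$, then

$$|\Theta(\omega',\eta')-T(\omega,\eta)|\le2\tau+\kappa\sqrt n+L\Big(\frac{2\kappa}L+\frac{2\tau}\kappa\Big)\le7n\kappa\le\frac\sigma{2n}.$$

Thus $\Theta(\Omega+2\tau B)\subseteq U+\frac\sigma{2n}B$. By (H2), the latter set lies in a translate of $(1+\frac1{2n})U$, whose volume is at most $V$.

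(ii) By (5), the map $(\omega,\eta)\mapsto(\omega,\eta-\theta v)$ is injective. It moves points by at most $2\theta s\sqrt n\le\tau$. Its Jacobian is at least $\det(I+\theta J)$ by the Ostrowski–Taussky inequality. The area formula and (i) give the second inequality. The first holds because $\theta\ge1$.

(iii) Since $h^2$ is $L$-Lipschitz, almost everywhere $D(h^2\circ z)=Y\,Dz$ for some matrix $Y$ with $\|Y\|\le L$. Sylvester's determinant identity gives $\det DT=\det(Y_1+Y_2)$, where $Y_1=I+\kappa\,\partial_\omega z$ and $Y_2=-(\partial_\eta z)Y$. The first inequality in (7) implies $\|Y_1\|\le1$. Hence, in the semidefinite order,

$$(Y_1+Y_2)(Y_1+Y_2)^T\preceq\big(1+\tfrac1n\big)\big(I+nL^2(\partial_\eta z)(\partial_\eta z)^T\big).$$

By the second inequality in (7),

$$(\det DT)^2\le3\det\big(I+nL^2(\partial_\eta z)^T(\partial_\eta z)\big)\le3\det(I+\theta J).$$

Now apply the area formula, the Cauchy–Schwarz inequality and (ii). $\square$

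We next show that few classes are split. Each split class will produce an approximate eigenvector, with entries in $\{-1,0,1\}$, of one and the same matrix. A nonsymmetric matrix can have whole intervals of approximate eigenvalues, so the integrality is essential. The following lemma is in the spirit of quantitative non-divergence of lattices [13], and the function $\Phi$ in its proof plays the part of the height functions of [5]. We need an exponent that does not deteriorate with the dimension.

**Lemma 3** *Let $Y$ be a real $n\times n$ matrix and let $N$ be a power of $2^{64}$. There are at most $(7n)^{220}N^{1/8}$ integers $j\in\{1,\dots,N\}$ such that $|Ya-ja|_\infty\le1$ for some nonzero $a\in\{-1,0,1\}^n$.*

*Proof* For a closed interval $I$ of length $|I|>0$, define the symmetric convex set

$$D_I=\{a\in\mathbb R^n:\ |a|_\infty\le1,\ |Ya-\lambda a|_\infty\le2|I|\text{ for all }\lambda\in I\},$$

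and put

$$\nu_I(t)=\#(tD_I\cap\mathbb Z^n),\qquad \Phi(I)=\int_0^\infty t^{-3/2}\log\nu_I(t)\,dt.$$

We have $\nu_I(t)=1$ for $t<1$ and $\nu_I(t)\le(3t)^n$ for $t\ge1$. Hence $0\le\Phi(I)\le7n$. If $j$ is as in the statement, then $0,\pm a\in D_{[j-1,j]}$, so $\Phi([j-1,j])\ge1$. If $I'\subseteq I$, every point of $I$ is within $|I|-|I'|$ of $I'$. Therefore $D_{I'}\subseteq D_I$ and $\Phi(I')\le\Phi(I)$.

Suppose that $I_1,I_2\subseteq I$ have the same length $l$, and that some point of $I_1$ is at distance at least $128l$ from some point of $I_2$. For $a\in D_{I_1}\cap D_{I_2}$ we get $128l|a|_\infty\le4l$, so $|a|_\infty\le\frac1{32}$. It follows that $|Ya-\lambda a|_\infty\le2l+|I|/32\le2|I|/32$ for all $\lambda\in I$. Thus $D_{I_1}\cap D_{I_2}\subseteq\frac1{32}D_I$.

Addition maps pairs of integer points of $tD_{I_1}$ and $tD_{I_2}$ into $2tD_I$. If two pairs have the same sum, their first members differ by an integer point of $2t(D_{I_1}\cap D_{I_2})$. Consequently

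$$\nu_{I_1}(t)\,\nu_{I_2}(t)\le\nu_I(2t)\,\nu_I(t/16).$$

Taking logarithms and integrating, we obtain

$$\Phi(I_1)+\Phi(I_2)\le\big(\sqrt2+\tfrac14\big)\Phi(I)\le\tfrac53\Phi(I).\tag{8}$$

Divide $I$ into $2^{64}$ equal intervals $I'$. By (8), at most $128$ of them satisfy $\Phi(I')>\frac56\Phi(I)$. Since $(6/5)^{220}\ge2^{57}$,

$$\sum_{I'}\Phi(I')^{220}\le\big(128+2^{64}(5/6)^{220}\big)\Phi(I)^{220}\le256\,\Phi(I)^{220}.$$

Write $N=2^{64k}$ and apply this $k$ times, starting from $[0,N]$. We get

$$\sum_{j=1}^N\Phi([j-1,j])^{220}\le256^k(7n)^{220}=(7n)^{220}N^{1/8},$$

which proves the lemma. $\square$

**Proposition 1** *The points of $\Omega+\tau B$ at which more than $M$ classes are split form a set of volume at most $\delta V$.*

*Proof* By Lemma 2(ii), $\|J\|\le1/\delta$ outside a subset of volume at most $\delta V$. Consider a point where this bound holds, and put $Y=\partial_\eta u$. By (6) and (7),

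$$\partial_\eta x_{wj}=-R^{-1}\Pi_{wj}(Y+\lambda_jI),\qquad\|\partial_\eta x_{wj}\|^2\le N/(R\delta).$$

If $(w,j)$ is split, let $a=q-p$ for distinct $p,q\in S_{wj}$. Then $\Pi_{wj}a=a$, whence

$$|(Y^T+\lambda_jI)a|=R\,|(\partial_\eta x_{wj})^Ta|\le(nNR/\delta)^{1/2}\le s/N.$$

Apply Lemma 3 to the matrix $-\frac Ns(Y^T+sI)$. It shows that at most $M/|W|$ indices $j$ occur in split classes. $\square$

## 3 Strict Equilibrium

Let $\Omega_1$ be the set of points of $\Omega$ at which at most $M$ classes are split. On $\Omega_1$, only a small part of the population reacts to an infinitesimal change of costs, so congestion has limited power to create ties. The next lemma makes this precise. Its proof adds a small test population and compares volumes, an argument suggested by the mixed-volume formula for mixed subdivisions [11].

**Lemma 4** *Let $k=1$ and $F\subseteq\{0,\frac12,1\}^n$, or let $k=2$ and $F\subseteq\{0,1\}^n$, with $F$ nonempty. For $a\in F$ let $f_a=\langle u,a\rangle+\psi_a(\eta)$, where $\psi_a$ is continuous. Given $\rho>0$, let $E$ be the set of points of $\Omega_1$ at which at least $k+1$ elements $a\in F$ satisfy $f_a\le\min_{a'}f_{a'}+\rho$. Then*

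$$\operatorname{vol}E\le Q^C\Big(\frac{\rho M}{NR}\Big)^kV.$$

*Proof* Give $a\in F$ a probability $\pi_a$ proportional to $\exp(-f_a/\rho)$. Let $\bar a(u,\eta)$ and $\Sigma$ be the mean and the covariance matrix of this distribution. Then $\partial_u\bar a=-\Sigma/\rho$. Put $\mu=\tau/(6Ln^2)$ and $\tilde z=(1-\mu)Z+\mu\bar a\in[0,1]^n$. For fixed $\eta$, consider the Lipschitz map

$$\Psi:\ \omega\mapsto u-g(\tilde z(u,\eta)),\qquad u=u(\omega,\eta).$$

Since $g$ is $2L$-Lipschitz, $\Psi$ moves points by at most $2L\mu\sqrt n\le\tau$. It is also injective. Indeed, $-\tilde z$ is monotone in $u$, so equal images imply

$$0\ge\langle\Delta u,\Delta\tilde z\rangle=\langle\Delta g(\tilde z),\Delta\tilde z\rangle\ge\kappa|\Delta\tilde z|^2.$$

Hence $\Delta\tilde z=0$, $\Delta u=0$ and $\Delta\omega=0$. The area formula, integration over $\eta$ and Lemma 2(i) give

$$\int_\Omega|\det\partial_\omega\Psi|\le V.\tag{9}$$

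We now bound this Jacobian from below on $\Omega_1$. Put

$$A=\frac1{NR}\sum_{w,j}\Pi_{wj},\quad A'=A+\frac{\mu}{(1-\mu)\rho}\Sigma,\quad H=Dg(z),\quad H'=(1-\mu)Dg(\tilde z).$$

By (4) and (6), $\partial_\omega\Psi=(I+H'A')(I+HA)^{-1}$. The matrices $A,A'$ are positive semidefinite, $\|A\|\le M/(NR)$, and $\langle H\zeta,\zeta\rangle\ge\kappa|\zeta|^2$ for all $\zeta$. Moreover, $\|H'-H\|\le3L\mu\sqrt n\le\kappa/(2n)$.

The inequality $\langle(I+HA')\zeta,A'\zeta\rangle\ge\kappa|A'\zeta|^2$ shows that $I+HA'$ is invertible and that $\|A'(I+HA')^{-1}\|\le1/\kappa$. The same argument applies to $A$. Therefore

$$\frac{|\det(I+H'A')|}{|\det(I+HA')|}=\big|\det\big(I+(H'-H)A'(I+HA')^{-1}\big)\big|\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.$$

Next put $\Lambda=(I+HA)^{-1}H$. If $\zeta'=\Lambda\zeta$, then $\zeta=H^{-1}\zeta'+A\zeta'$. By the Cauchy–Schwarz inequality,

$$|\zeta|^2\le\Big(\frac1\kappa+\|A\|\Big)\big(\kappa|H^{-1}\zeta'|^2+\langle A\zeta',\zeta'\rangle\big)\le\frac{2M}{NR}\langle\zeta,\Lambda\zeta\rangle.$$

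The Ostrowski–Taussky inequality now yields

$$\frac{\det(I+HA')}{\det(I+HA)}=\det\Big(I+\frac{\mu}{(1-\mu)\rho}\Sigma^{1/2}\Lambda\Sigma^{1/2}\Big)\ge\det\Big(I+\frac{\mu NR}{2M\rho}\Sigma\Big).$$

Let $e_k(\Sigma)$ be the sum of the principal $k\times k$ minors of $\Sigma$. We have shown that

$$|\det\partial_\omega\Psi|\ge\frac12\Big(\frac{\mu NR}{2M\rho}\Big)^ke_k(\Sigma)\qquad\text{on }\Omega_1.\tag{10}$$

It remains to bound $e_k(\Sigma)$ on $E$. There, a set of at most $k$ elements of $F$ has probability at most $2\max_a\pi_a$, and its complement has probability at least $e^{-1}\max_a\pi_a$. So the complement has probability at least $1/7$. Hence independent samples $a_0,\dots,a_k$ from $\pi$ are distinct with probability at least $7^{-k}$.

The expected Gram determinant of $a_1-a_0,\dots,a_k-a_0$ equals $(k+1)!\,e_k(\Sigma)$. For distinct samples and $k=1$, this determinant is at least $\frac14$. For $k=2$ it is a positive integer, because three vertices of the cube are never collinear. In both cases $e_k(\Sigma)\ge1/300$ on $E$, and the lemma follows from (9) and (10). $\square$

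Put $\rho_0=RN^{-1/4}$ and $\rho_1=RN^{1/4}$. By the choice of $N$, we have $\rho_1-nR/2\ge2\rho_0$.

**Proposition 2** *There is a set $\Omega^*\subseteq\Omega$ with $\operatorname{vol}(\Omega\setminus\Omega^*)\le4\delta V$ on which every class $(w,j)$ satisfies one of the following conditions. Here $p$ is a shortest path of $P_w$ for the arc lengths $b_j$.*

(a) *$S_{wj}=\{p\}$, and $\langle b_j,q-p\rangle-\frac12Rd_w|q-p|^2\ge2\rho_0$ for every $q\in P_w\setminus\{p\}$.*

(b) *$S_{wj}=\{p,q\}$ with $q\neq p$, and $x_{wj}=(d_w-t)p+tq$ with $2/(nN^{1/4})\le t\le d_w/2$. Every other path $q'\in P_w$ satisfies $\langle b_j,q'-p\rangle>\rho_1$. Moreover,*

$$|\langle\eta,q-p\rangle|\ge nR/s.\tag{11}$$

*Proof* By Proposition 1, $\operatorname{vol}(\Omega\setminus\Omega_1)\le\delta V$. We apply Lemma 4 twice to each of the $|W|N$ classes, recalling that $M\le Q^CN^{1/8}$.

First take $k=2$, $F=P_w$, $f_p=\langle b_j,p\rangle$ and $\rho=\rho_1$. The exceptional sets have total volume at most

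$$Q^CN\big(N^{1/4+1/8-1}\big)^2V=Q^CN^{-1/4}V.$$

Next take $k=1$, $\rho=\rho_0$, $F=\{(p+q)/2:p,q\in P_w\}$ and

$$f_{(p+q)/2}=\tfrac12\langle b_j,p+q\rangle-\tfrac14Rd_w|p-q|^2.$$

This is well defined, since $|p-q|^2$ counts the coordinates of $(p+q)/2$ that equal $\frac12$. These exceptional sets have total volume at most $Q^CN\cdot N^{-1/4+1/8-1}V=Q^CN^{-1/8}V$. Let $\Omega_2$ be what remains of $\Omega_1$ after all the exceptional sets are removed.

Fix a point of $\Omega_2$ and a class. If $|P_w|=1$, then (a) holds. Otherwise let $p$ and $q$ be a shortest and a second shortest path for $b_j$. By the first application, every other path is longer than $p$ by more than $\rho_1$. Thus $S_{wj}\subseteq\{p,q\}$ by (3). Put

$$\Gamma=\langle b_j,q-p\rangle-\tfrac12Rd_w|q-p|^2.$$

Minimizing (2) over the points $(d_w-t)p+tq$ gives

$$t=\frac{\max\{-\Gamma,0\}}{R|q-p|^2}\le\frac{d_w}2.$$

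In the second family, $f_{(p+q)/2}=f_p+\Gamma/2$ and $f_q\ge f_p$. A midpoint involving a third path has value at least $f_p+\rho_1/2-nR/4\ge f_p$. So the minimum is attained at $p$ or at $(p+q)/2$, and the second application gives $|\Gamma|>2\rho_0$. If $\Gamma>2\rho_0$, then (a) holds. If $\Gamma<-2\rho_0$, then (b) holds, except possibly for (11).

Let $E$ be the set of points of $\Omega_2$ at which (11) fails for some split class. We show that the split pairs usually survive a small random shift of $\eta$, and that this shift makes failure of (11) unlikely.

Put $\beta=RN^{3/16}$ and fix $\zeta\in[-\beta,\beta]^n$, so that $|\zeta|\le\tau$. Let $\Delta$ denote the increment from $(\omega,\eta)$ to $(\omega,\eta+\zeta)$. The function $-\langle\zeta,\Delta v\rangle$ is nonnegative by (5), and Lemma 2(ii) gives

$$\int_\Omega-\langle\zeta,\Delta v\rangle=\int_0^1\!\!\int_\Omega\langle J(\omega,\eta+\alpha\zeta)\zeta,\zeta\rangle\,d\omega\,d\eta\,d\alpha\le n\beta^2V.$$

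Let $E_\zeta$ consist of the points of $E$ for which $-\langle\zeta,\Delta v\rangle\le n\beta^2/\delta$ and at most $M$ classes are split at the shifted point. By Markov's inequality and Proposition 1, $\operatorname{vol}E_\zeta\ge\operatorname{vol}E-2\delta V$. On $E_\zeta$, inequality (5) and the identity $\Delta u=\Delta g(z)$ give

$$|\Delta b_j|\le Q^C\beta,\qquad|\Delta x_{wj}|^2\le Q^CN\beta^2/R\le N^{-2}.$$

Consider a class that is split between $p$ and $q$ at a point of $E_\zeta$. After the shift, every other path is still longer than $p$ by more than $\rho_1-Q^C\beta>nR/2$. By (3), the class remains on the same segment. Its coefficient $t$ changes by at most $1/N$, so it is still split between $p$ and $q$.

Write $\eta'=\eta+\zeta$. The translate of $E_\zeta$ therefore consists of points $(\omega,\eta')\in\Omega+\tau B$ with at most $M$ split classes, one of which has $S_{wj}=\{p,q\}$ and

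$$|\langle\eta'-\zeta,q-p\rangle|<nR/s.$$

Now fix $(\omega,\eta')$, and with it these at most $M$ pairs, and let $\zeta$ be uniform on $[-\beta,\beta]^n$. For each pair, the last inequality has probability at most $nR/(s\beta)$, since $q-p$ has a coordinate equal to $\pm1$. Fubini's theorem gives

$$\operatorname{vol}E\le2\delta V+\frac{MnR}{s\beta}V\le\big(2\delta+Q^CN^{-1/16}\big)V.$$

The set $\Omega^*=\Omega_2\setminus E$ satisfies $\operatorname{vol}(\Omega\setminus\Omega^*)\le(3\delta+Q^CN^{-1/16})V\le4\delta V$. $\square$

Here is our main result.

**Theorem 1** *There is an absolute constant $C_1$ with the following property. Assume (H1) and (H2), and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, the network $(G,h+\xi)$ has a strict equilibrium $y$ that uses at most $n+|W|$ paths and satisfies*

$$r(y)\ \ge\ \tfrac12\operatorname{mar}(y)\ \ge\ \Big(\frac{\sigma\gamma}{2n|W|L}\Big)^{C_1}.$$

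*Moreover, for every used path $p\in P_w$ there is $\lambda\in(0,\gamma]$ such that the perturbed costs satisfy*

$$c_p^1(y)+\lambda c_p^2(y)\le c_q^1(y)+\lambda c_q^2(y)+\gamma\qquad\text{for all }q\in P_w.\tag{12}$$

*Proof* By Lemma 2(iii) and Proposition 2,

$$\operatorname{vol}T(\Omega\setminus\Omega^*)\le\sqrt{12\delta}\,V\le\gamma\operatorname{vol}U.$$

Let $\xi\in U$ lie outside this set. By Lemma 1, $(G,h+\xi)$ has a regularized equilibrium, and each of its regularized equilibria comes from a point of $\Omega^*$. Fix one. The arc costs of the first two criteria at its arc flow are $u$ and $\eta$.

Let $p\in S_{wj}$ and $q\in P_w\setminus\{p\}$. We claim that

$$\max\{\langle u,q-p\rangle,\langle\eta,q-p\rangle\}\ge\rho_0.\tag{13}$$

If $q\notin S_{wj}$, then $\langle b_j,q-p\rangle\ge2\rho_0$ by Proposition 2 and (3). This implies (13), because $0<\lambda_j\le1$. If $q\in S_{wj}$, then (11) holds. So either $\langle\eta,q-p\rangle\ge nR/s\ge\rho_0$, or else, by (3),

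$$\langle u,q-p\rangle=\langle b_j,q-p\rangle-\lambda_j\langle\eta,q-p\rangle\ge-nR/2+nR\ge\rho_0.$$

This proves the claim.

The feasible flows that have arc flow $z$ and use only paths from the sets $S_{wj}$ form a nonempty polytope, given by nonnegativity and $n+|W|$ equations. A vertex $y$ of this polytope uses at most $n+|W|$ paths. By (13), $\operatorname{mar}(y)\ge\rho_0=N^{-17/4}$. Since $N\le2^{64}Q^{C_0}$, the stated bound follows from (1). Finally, (12) follows from (3). $\square$

No graph structure was used, so Theorem 1 holds for nonatomic congestion games with arbitrary strategy sets. It covers independent noise that is uniform on intervals of equal length. It also extends, with a larger constant, to independent Gaussian noise of standard deviation $\sigma$. Indeed, that law is a mixture of uniform distributions on balls, with radius distributed as $\sigma\chi_{2n+2}$.

Some power of $Q$ must be lost. Take one unit of demand on $n\ge2$ parallel arcs, with $h^1_a=h_a^2=3nz_a$ and the noise of Example 1. Every equilibrium uses all arcs, since an empty arc would dominate the most loaded one. Two of the numbers $t_a$ are within $2/(n-1)$ of each other, so every equilibrium has margin at most $1/(n-1)$. Our exponent $C_1$ is very large, and we have not tried to optimize it.

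We do not know whether monotonicity can be removed from Theorem 1. It can be removed if the network manager chooses the perturbation.

**Theorem 2** *There is an absolute constant $C_2$ with the following property. Let $\ell\ge2$ and $L\ge1$, and let every $h^k$ be $L$-Lipschitz with $|h^k|\le L$. Let $\bar z$ be the arc flow of a Wardrop equilibrium for $\sum_k\alpha_kh^k$, where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. Then for every $\epsilon\in(0,1)$ there are vectors $\xi^1,\dots,\xi^\ell$ with $|\xi^k|\le\epsilon$, and a strict equilibrium $y$ for the arc costs $h^k+\xi^k$ with arc flow $z$, such that*

$$|z-\bar z|\le\epsilon\qquad\text{and}\qquad r(y)\ge\Big(\frac\epsilon{2n|W|L}\Big)^{C_2}.$$

*Proof* Renumber the criteria so that $\alpha_2\le\frac12$, and put $\bar b=\sum_k\alpha_kh^k(\bar z)$. Apply Theorem 1 to the two auxiliary criteria $z\mapsto\bar b+z-\bar z$ and $z\mapsto h^2(\bar z)$, with $U=\sigma B$ and $\gamma=\sigma=\epsilon^2/(200nL^3)$. We obtain $(\zeta^1,\zeta^2)\in\sigma B$ and a flow $y$, with arc flow $z$, whose margin for the arc costs

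$$u=\bar b+z-\bar z+\zeta^1,\qquad\eta=h^2(\bar z)+\zeta^2$$

is at least $2(\sigma^2/(2n|W|))^{C_1}$.

By (12), every used $p\in P_w$ satisfies $\langle u,p-q\rangle\le\sigma+\sigma|\eta|\sqrt n\le3Ln\sigma$ for all $q\in P_w$. Hence $\langle u,z-\bar z\rangle\le3Ln\sigma$. Wardrop's condition gives $\langle\bar b,z-\bar z\rangle\ge0$. It follows that $|z-\bar z|^2\le4Ln\sigma$, so $|z-\bar z|\le\epsilon/(7L)$.

Put $\phi=(u-\bar b-\alpha_2\zeta^2)/(1-\alpha_2)$, and define the corrections by

$$h^2(z)+\xi^2=\eta,\qquad h^k(z)+\xi^k=h^k(\bar z)+\phi\quad(k\ne2).$$

Then $|\xi^k|\le(L+2)|z-\bar z|+4\sigma\le\epsilon$, and $\sum_k\alpha_k(h^k(z)+\xi^k)=u$. Thus both $u$ and $\eta$ are convex combinations of the corrected arc costs at $z$. The margin of $y$ in the corrected network is therefore at least its margin for $(u,\eta)$, and (1) completes the proof. $\square$

## 4 Computing Strict Equilibria

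An inverse polynomial margin allows an approximate solution to be rounded to an exact equilibrium. We carry this out, without enumerating paths, in the time–toll model. By this we mean (H1), (H2) and the following assumption.

**(H3)** The time $h^1$ is the gradient of a function $\varphi$, as is the case when the time on each arc depends only on its own flow. The toll $h^2$ is constant. Each $P_w$ consists of all simple paths joining the pair $w$. For all $\xi\in U$ and $z\in[0,1]^n$, the perturbed arc times are at least $1/Q$ and the perturbed tolls are nonnegative.

### 4.1 Description of the Algorithm

Each class $(w,j)$ keeps a list of paths with nonnegative weights that sum to $d_w$. The vector $x_{wj}$ is the corresponding weighted sum of paths.

**Step 0** (Initialization) Compute $s$, $N$, $R$ and $\lambda_j$ as in Section 2. In each class, put the weight $d_w$ on an arbitrary path. Set $k=0$.

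**Step 1** Compute $z$ and $b_j$ from the formulas in Definition 1. For each class, find a shortest path for the arc lengths $b_j+R(x_{wj}-\frac{d_w}2\mathbf 1)$, which are positive by (H3).

**Step 2** In each class, multiply all weights by $k/(k+2)$ and add $2d_w/(k+2)$ to the weight of the path just found. Increase $k$ by one. If $k<N^{18}$, return to Step 1.

**Step 3** Recompute $b_j$. In each class, transfer all weights smaller than $1/N$ to a shortest path for $b_j$. Output the flow $y$ obtained by adding the weights over $j$ and dividing by $N$.

### 4.2 Analysis of the Algorithm

**Theorem 3** *There is an absolute constant $C_3$ with the following property. Under (H1)–(H3), the algorithm uses at most $Q^{C_3}$ evaluations of $h^1$, shortest path computations and real arithmetic operations. With probability at least $1-\gamma$ over $\xi$, its output is a strict equilibrium of $(G,h+\xi)$ with $r(y)\ge Q^{-C_3}$.*

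*Proof* The operation count follows from $N\le2^{64}Q^{C_0}$. Steps 1 and 2 are the Frank–Wolfe method on $\prod_{w,j}X_w$ for the $R$-strongly convex function

$$f(x)=N\big(\varphi(z)+\langle\xi^1,z\rangle\big)+\sum_{w,j}\Big(\lambda_j\langle\eta,x_{wj}\rangle+\frac R2\Big|x_{wj}-\frac{d_w}2\mathbf 1\Big|^2\Big),$$

where $\eta=h^2+\xi^2$. The partial gradients of $f$ are the arc lengths of Step 1, so its minimizer $x^*$ is a regularized equilibrium. Let $z^*$ be its arc flow and $S_{wj}$ its path sets. By the proof of Theorem 1, with probability at least $1-\gamma$ it satisfies (13) and the conditions of Proposition 2. Assume that this is the case.

If the second derivative of a convex function along every feasible segment, parametrized by $[0,1]$, is at most $D$, then the Frank–Wolfe error after $k\ge1$ steps is at most $2D/(k+2)$ [12, Theorem 1]. Here we may take $D=2NLn$. So the last iterate satisfies

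$$N^{-16}\ge f(x)-f(x^*)\ge\langle\nabla f(x^*),x-x^*\rangle+\frac R2\sum_{w,j}|x_{wj}-x_{wj}^*|^2.$$

For the arc lengths given by $\nabla f(x^*)$, the paths in $S_{wj}$ are shortest. By Proposition 2, every other path is longer by at least $2\rho_0$. Hence the total weight outside the sets $S_{wj}$ is at most $N^{-16}/(2\rho_0)\le N^{-11}$, and $|x_{wj}-x^*_{wj}|\le2N^{-6}$ for every class.

In particular, the vectors $b_j$ computed in Step 3 are within $Q^CN^{-6}$ of their values at $x^*$. The shortest paths found in that step therefore lie in $S_{wj}$, and all weight outside $S_{wj}$ is transferred to them. No other weight changes its path. In case (a) of Proposition 2, the set $S_{wj}$ has one element. In case (b), both of its paths have weight at least $2/(nN^{1/4})-4N^{-6}\ge1/N$.

Thus $y$ is feasible, uses only paths from the sets $S_{wj}$, and has arc flow within $Q^CN^{-6}$ of $z^*$. The cost differences in (13) change by at most $Q^CN^{-6}\le\rho_0/2$. We conclude that $\operatorname{mar}(y)\ge\rho_0/2$, and $r(y)\ge\rho_0/4$ by (1). $\square$

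## References

1. Aguirre, J.M., Kleywegt, A.J., Monteiro, R.D.C.: Bicriteria traffic assignment. arXiv:2611.32682 (2026)
2. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**(4), 855–881 (2006)
3. Chen, G.Y., Goh, C.J., Yang, X.Q.: Vector network equilibrium problems and nonlinear scalarization methods. Math. Methods Oper. Res. **49**(2), 239–253 (1999)
4. Dial, R.B.: Bicriterion traffic assignment: basic theory and elementary algorithms. Transp. Sci. **30**(2), 93–111 (1996)
5. Eskin, A., Margulis, G., Mozes, S.: Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. Ann. of Math. **147**, 93–141 (1998)
6. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
7. Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)
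8. Giannakopoulos, Y.: A smoothed FPTAS for equilibria in congestion games. arXiv:2306.10600 (2023)
9. Harsanyi, J.C.: Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. Internat. J. Game Theory **2**, 1–23 (1973)
10. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
11. Huber, B., Sturmfels, B.: A polyhedral method for solving sparse polynomial systems. Math. Comp. **64**, 1541–1555 (1995)
12. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of the 30th International Conference on Machine Learning, pp. 427–435 (2013)
13. Kleinbock, D.Y., Margulis, G.A.: Flows on homogeneous spaces and Diophantine approximation on manifolds. Ann. of Math. **148**, 339–360 (1998)
14. Leurent, F.: Cost versus time equilibrium over a network. European J. Oper. Res. **71**, 205–221 (1993)
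15. Luc, D.T., Phuong, T.T.T.: Equilibrium in multi-criteria transportation networks. J. Optim. Theory Appl. **169**(1), 116–147 (2016)
16. Minh, N.B., Phuong, T.T.T.: Robust equilibrium in transportation networks. Acta Math. Vietnam. **45**, 635–650 (2020)
17. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
18. Ordóñez, F., Stier-Moses, N.E.: Wardrop equilibria with risk-averse users. Transp. Sci. **44**(1), 63–86 (2010)
19. Raith, A., Ehrgott, M.: On vector equilibria, vector optimization and vector variational inequalities. J. Multi-Criteria Decis. Anal. **18**(1–2), 39–54 (2011)
20. Röglin, H.: Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064 (2020)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
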